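\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\field}{\mathbb{F}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\low}{\mathbf{low}}
\newcommand{\ch}{\mathsf{C}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\nf}{nf}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{History-Independent Vineyards in Near-Linear Expected Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lazy and exhaustive reductions assign cycle representatives to a filtration canonically. The vineyard algorithm updates representatives in linear time when two simplices are transposed, but its output depends on the earlier transpositions. We ask whether canonical representatives can be updated about as quickly. For the two standard reductions they cannot: in a complex with $n$ simplices, one transposition can change $\Omega(n^2)$ entries.
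We give a new reduction whose output depends only on the current filtration, a fixed order on the simplices, and one random integer drawn in advance. It is computed in $O(n^\omega\log^2 n)$ time. It is updated in $O(n\log^4 n)$ expected time per transposition, provided the transpositions do not depend on that integer.
We also study the lexicographically smallest representatives with respect to an arbitrary fixed order. We compute them for all bars in $O(n^\omega)$ time and, after further preprocessing, update them in $O(n^{3/2})$ expected time. The bounds count operations over any field, and $\omega>2$ is any feasible exponent of matrix multiplication.
\end{abstract}

\section{Introduction}

Persistent homology~\cite{ELZ} is usually computed by reducing the boundary matrix to a decomposition $\mat R=\mat D\mat V$, whose columns contain cycle representatives of the bars. The decomposition is not unique. Morozov and Skraba~\cite{MS} single out two choices used in applications~\cite{CSLV,NM}, the lazy and the exhaustive reductions, and compute both in matrix multiplication time. They note that there are many other reductions, with no known use. Their two choices are \emph{canonical}: the filtration determines the representatives.

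When the filtration varies, the vineyard algorithm~\cite{CEM} repairs a decomposition in $O(n)$ time per transposition. It is not canonical. If the births of two overlapping bars are exchanged, it may add one column to another, and exchanging them back does not undo the addition. Two runs that reach the same filtration can therefore report different cycles. Later work treats coarser moves~\cite{PP}, removals~\cite{GL} and zigzags~\cite{DHM}. Cordes et al.~\cite{CGLNR} convert a given decomposition back to the lazy one, by a pass over all of $\mat V$. We know of no subquadratic bound per transposition for any canonical choice.

In this paper, we ask for representatives that are both cheap to update and \emph{history independent}, to borrow a term from data structures~\cite{NT}. We show that this is possible, but only by leaving the two standard reductions.

\begin{center}
\begin{tabular}{lllll}
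\hline
 & depends on history & columns changed & from scratch & update\\
\hline
vineyard~\cite{CEM} & yes & $O(1)$ & $O(n^\omega)$ & $O(n)$\\
lazy, exhaustive & no & $\Theta(n)$ & $O(n^\omega)$~\cite{MS} & $\Omega(n^2)$\\
lexicographic & no & at most $4$ & $O(n^\omega)$ & $O(n^{3/2})$ exp.\\
dyadic & no & $O(\log n)$ exp. & $O(n^\omega\log^2n)$ & $O(n\log^4n)$ exp.\\
\hline
\end{tabular}
\end{center}

The lower bounds (Theorem~\ref{thm:lower}) hold in the worst case, for explicitly stored matrices. Our main result is the last row (Theorem~\ref{thm:main}). The dyadic reduction depends on one random integer, and its expected bounds assume that the transpositions are independent of this integer. The lexicographic reduction (Theorems~\ref{thm:lex} and~\ref{thm:lexupdate}) involves no random choice in its output, but its update algorithm needs $O(n^{\omega+1/2})$ preprocessing time and $O(n^{5/2})$ space.

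The static lexicographic bound is of separate interest. Lexicographically optimal cycles were studied by Cohen-Steiner et al.~\cite{CSLV}, and the exhaustive reduction yields them when the order is that of the filtration. We allow any order. For example, Dhar et al.~\cite{DNR} find the representative of a bar that lies in the smallest ball around a given center, in $O(n^3\log n)$ time per bar. We find these for all bars together in $O(n^\omega)$ time.

\section{Preliminaries}

Fix a field $\field$ and a simplicial complex $K$ with $n$ oriented simplices. A \emph{filtration} is an order $\sigma_1,\dots,\sigma_n$ in which faces precede cofaces. We write $K_j=\{\sigma_1,\dots,\sigma_j\}$, and $\ch(K_j)$ for its space of chains. A \emph{transposition} exchanges $\sigma_i$ and $\sigma_{i+1}$, when the result is again a filtration. Among the complexes $K_j$, it changes only $K_i$.

Let $\mat D$ be the boundary matrix. A \emph{decomposition} is an equation $\mat R=\mat D\mat V$ in which $\mat V$ is unit upper-triangular and the non-zero columns of $\mat R$ have distinct pivots. Here the pivot $\low(j)$ is the last non-zero row of column $j$, and $\low(j)=0$ for a zero column. The pivots do not depend on the decomposition~\cite{CEM}. The non-zero columns of $\mat R$ represent the finite bars, and columns of $\mat V$ represent the essential ones.

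\paragraph{Notation.}
Matrices are bold, and $\mat M[A,B]$ is the submatrix with rows $A$ and columns $B$. When we compare decompositions of different filtrations, rows and columns are indexed by simplices, so that a permutation alone changes nothing. Field and index operations take unit time. We fix a constant $\omega>2$ such that $n\times n$ matrices over $\field$ can be multiplied in $O(n^\omega)$ time. Inversion then has the same cost~\cite{BH}.

\subsection{Lazy and Exhaustive Reductions}

Both reductions process the columns from left to right. The lazy one adds an earlier column only while two pivots collide. The exhaustive one clears every row that is the pivot of an earlier column.

\begin{theorem}\label{thm:lower}
For every $m\ge2$ there is a 2-complex with $n=8m+7$ simplices such that, for each of the lazy and exhaustive reductions, some transposition in some filtration changes at least $m$ entries in each of at least $m$ columns of $\mat R$.
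\end{theorem}
\begin{proof}
Triangulate a polygon by $m$ triangles and $m-1$ diagonals. Let $\gamma$ be its boundary cycle, and let $e,f$ be two of the $m+2$ edges of $\gamma$. Attach triangles $\tau_0,\dots,\tau_m$ along $e$, each with one new vertex and two new edges. We order the simplices by dimension, and the new edges by the index of their triangle. The triangles of the polygon come before $\tau_0,\dots,\tau_m$. A chain on the polygon has no diagonal in its boundary exactly when it is a multiple of the whole polygon, and then its boundary is a multiple of $\gamma$.

\emph{Exhaustive.} List the edges of $\gamma$, ending with $e,f$, then the diagonals, then the new edges. The pivots of the polygon's triangles are the diagonals and $f$. The column of $\tau_j$ is $\partial\tau_j$, and its pivot is one of its own new edges. After transposing $e$ and $f$, the edge $e$ is a pivot instead of $f$. Each column $\partial\tau_j$ then becomes $\partial\tau_j\pm\gamma$.

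\emph{Lazy.} List the edges of $\gamma$ other than $e$, then the new edges, then $e$, then the diagonals. The pivots of the first $m-1$ triangles of the polygon are the diagonals. Its last triangle $\sigma$ reduces to $\pm\gamma$, with pivot $e$. For $j\ge1$, one addition turns $\partial\tau_j$ into $\partial\tau_j\pm\gamma$, whose pivot is a new edge of $\tau_j$. After transposing $\sigma$ and $\tau_0$, the column with pivot $e$ is $\partial\tau_0$. The column of $\tau_j$ is then $\partial\tau_j\pm\partial\tau_0$, which differs on the $m+1$ other edges of $\gamma$.
\end{proof}

Repeating the transposition shows that amortization does not help.

\subsection{Cycle Representatives}

It is convenient to handle $\mat V$ and $\mat R$ together. Let
\[
\cX=\{(v,\mat Dv): v\in\ch(K)\}\subseteq\field^{2n}.
\]
Number the $n$ chain coordinates and then the $n$ boundary coordinates in filtration order. Let $F_r\subseteq\cX$ consist of the vectors supported on the first $r$ coordinates. Let $G_c\subseteq\cX$ consist of those with $v\in\ch(K_c)$. Both are \emph{flags}: increasing sequences of subspaces whose dimension grows by at most one at each index. We extend them by $0$ below and by $\cX$ above, and put $W(r,c)=F_r\cap G_c$.

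Consider a basis $x_1,\dots,x_n$ of $\cX$, forming the columns of a matrix $\mat X$. Give each \emph{label} $k$ a \emph{position} $(r_k,c_k)$, called its row and column. The basis is \emph{adapted} if
\[
F_r=\spn\{x_k:r_k\le r\},\qquad G_c=\spn\{x_k:c_k\le c\}\qquad\text{for all } r,c.
\]
In that case the rows are distinct, the columns are distinct, and $W(r,c)$ is spanned by the $x_k$ with $r_k\le r$ and $c_k\le c$. The positions are the pairs with $W(r,c)\ne W(r-1,c)+W(r,c-1)$, so they depend only on the flags. We write $k\prec l$ if $r_k<r_l$ and $c_k<c_l$. The basis is \emph{normalized} if each $x_k$ has coefficient $1$ at the chain coordinate $\sigma_{c_k}$.

The next lemma is a version of the known fact that representatives can be chosen independently for each bar~\cite{DHMa}; see also~\cite{JNT}.

\begin{lemma}\label{lem:basis}
The decompositions correspond to the normalized adapted bases, by stacking $\mat V$ on top of $\mat R$. Given one such basis, all others are obtained by replacing each $x_l$ with an arbitrary vector of $x_l+W(r_l-1,c_l-1)$.
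\end{lemma}
\begin{proof}
Column $j$ of the stacked matrix has its last non-zero entry in row $n+\low(j)$ if $\low(j)>0$, and in row $j$ otherwise. These rows are distinct and $\mat V$ is triangular, so the basis is adapted. Conversely, the distinct columns of an adapted basis make $\mat V$ triangular, and its distinct rows make the pivots distinct.

The stated replacement is unit triangular in both the row order and the column order, so it preserves adaptedness. Two normalized vectors at the same position $(r,c)$ differ by an element of $W(r,c-1)$. This space equals $W(r-1,c-1)$, since no other label has row $r$.
\end{proof}

We now restate the vineyard update~\cite{CEM} in terms of two moves. An \emph{addition} replaces $x_l$ by $x_l+ax_k$, where $k\prec l$. It keeps the flags spanned by the basis. A \emph{step at $t$} changes the row, or the column, of one label from $t$ to $t+1$ or back. It keeps the vectors.

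\begin{lemma}\label{lem:moves}
The transposition of $\sigma_i$ and $\sigma_{i+1}$ changes only $F_i$, $F_{n+i}$ and $G_i$. An adapted basis can be updated in $O(n)$ time by $O(1)$ additions and $O(1)$ steps at $i$ and $n+i$. Whenever an addition is made, the rows are distinct and the columns are distinct.
\end{lemma}
\begin{proof}
Change the three subspaces one at a time. The new $F_t$ is $F_{t+1}\cap\ker\phi$, where $\phi$ is the coordinate formerly numbered $t$. It vanishes on $F_{t-1}$. If no label has its row in $\{t,t+1\}$, there is nothing to do. If only $k$ does, put it in row $t$ when $\phi(x_k)=0$, and in row $t+1$ otherwise.

If two labels do, name them so that $c_k<c_l$. Then $\phi$ is non-zero on $F_{t+1}$. Move $k$ to row $t$ and $l$ to row $t+1$, so that $k\prec l$. If $\phi(x_k)=0$, we are done. Otherwise add $-(\phi(x_l)/\phi(x_k))\,x_k$ to $x_l$ and exchange the two rows. For $G_i$, do the same with rows and columns interchanged.
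\end{proof}

Between two steps a pair of labels may share row $t$ or $t+1$, but these two rows together never hold more than two labels. The same is true for columns.

\section{Matrix Preliminaries}

Fix, once and for all, an arbitrary total order on the simplices of $K$. It orders the chain coordinates and the boundary coordinates, and we put the latter after the former. This is the \emph{reference order} on the $2n$ coordinates. It does not change with the filtration.

From now on, the pivot of a non-zero vector is its last non-zero coordinate in the reference order. For a subspace $S$, let $\piv S$ be the set of pivots of its vectors, so that $|\piv S|=\dim S$. The vectors that vanish on $\piv S$ form a complement of $S$. Let $\Pi_S$ be the projection onto $S$ along this complement, and call $\nf_S(x)=x-\Pi_Sx$ the \emph{normal form} of $x$ modulo $S$.

Compare two supports by the last coordinate at which they differ. Then $\nf_S(x)$ is the unique vector of $x+S$ with the smallest support. Indeed, adding a non-zero $s\in S$ leaves the coordinates after the pivot of $s$ unchanged and makes that pivot non-zero.

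\begin{lemma}\label{lem:nested}
If all vectors of a subspace $S'$ vanish on $\piv S$, then $\nf_{S+S'}=\nf_{S'}\circ\nf_S$.
\end{lemma}
\begin{proof}
The sets $\piv S$ and $\piv S'$ are disjoint, so by counting dimensions their union is $\piv(S+S')$. The vector $\nf_{S'}(\nf_S(x))$ lies in $x+S+S'$ and vanishes on both sets.
\end{proof}

\paragraph{Lists.}
Given an order on the labels, let $y_k$ be the normal form of $x_k$ modulo the span of the earlier basis vectors. Then $\mat Y=\mat X\mat H$, where $\mat H$ is unit upper-triangular in this order. Put $\mat U=\mat H^{-1}$. A \emph{list} is such an order together with $\mat Y$, $\mat H$ and $\mat U$.

This is the exhaustive reduction of $\mat X$, with its rows in the reference order. The column algorithm of~\cite{MS} computes the exhaustive reduction of an arbitrary matrix with $O(n)$ rows and columns in $O(n^\omega)$ time, since it uses no property of boundary matrices. So a list can be built in this time. In the proof of Theorem~\ref{thm:lower}, the exhaustive reduction was upset by an exchange of rows. In a list the rows never move.

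For a set $T$ of labels, let $\mat\Pi_T$ be the matrix, in the basis $\mat X$, of the projection $\Pi_S$ restricted to $\cX$, where $S=\spn\{x_k:k\in T\}$.

\begin{lemma}\label{lem:list}
(a) If $T$ is an initial segment of a list, then $\mat\Pi_T=\mat H[\cdot,T]\,\mat U[T,\cdot]$.

(b) A list can be updated in $O(n)$ time when two consecutive labels are exchanged.

(c) It can be updated in $O(n)$ time when $x_l$ is replaced by $x_l+ax_k$ and $k$ is listed before $l$.
\end{lemma}
\begin{proof}
(a) The $y_k$ with $k\in T$ span $S$, and the others vanish on $\piv S$. So in the basis $\mat Y$, the map $\Pi_S$ keeps the coordinates in $T$ and discards the rest.

(b) Let $k$ come immediately before $l$. Only their two columns of $\mat Y$ change. They become
\[
y_l'=y_l+\mat U[k,l]\,y_k,\qquad y_k'=y_k-(y_k[p]/y_l'[p])\,y_l',
\]
where $p$ is the pivot of $y_l'$. Apply these two column operations to $\mat H$, and the inverse row operations to $\mat U$.

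(c) The new basis is $\mat X\mat\Omega$, where $\mat\Omega$ is the identity with the extra entry $\mat\Omega[k,l]=a$. The normal forms do not change. So $\mat H$ becomes $\mat\Omega^{-1}\mat H$ and $\mat U$ becomes $\mat U\mat\Omega$.
\end{proof}

\begin{remark}
The subspaces $F_r$ and $G_c$, and the projections built from them below, respect the grading of chains by dimension. The representatives we construct are therefore homogeneous. The constructions also apply verbatim to the anti-transpose of $\mat D$, which gives cocycles~\cite{dSMV}.
\end{remark}

\section{Lexicographic Algorithms}

The \emph{lexicographic decomposition} replaces each vector $x_l$ of a normalized adapted basis by its normal form modulo $W(r_l-1,c_l-1)$. By Lemma~\ref{lem:basis}, it is a decomposition and does not depend on the starting basis. Each of its columns of $\mat R$ has the smallest support possible in any decomposition. Subject to that, so does the column of $\mat V$.

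\begin{lemma}\label{lem:four}
The transposition of $\sigma_i$ and $\sigma_{i+1}$ changes only those columns $j$ of the lexicographic decomposition for which $j$ or $\low(j)$ lies in $\{i,i+1\}$. There are at most four of them.
\end{lemma}
\begin{proof}
The column of $\sigma_j$ is the smallest vector $(v,\mat Dv)$ with $v\in\sigma_j+\ch(K_{j-1})$ and $\mat Dv\in\ch(K_b)$. Here $b=\low(j)$ is the least index for which such a vector exists. If $j,b\notin\{i,i+1\}$, then none of $K_{j-1}$, $K_{b-1}$ and $K_b$ changes.
\end{proof}

\subsection{Fast Lexicographic Algorithm}

The subspaces $W(r_l-1,c_l-1)$ are not nested, so a single elimination does not produce all the normal forms. However, the subspaces belonging to the labels in a square of side $s$ differ in only $2s$ basis vectors. Algorithm~\ref{alg:lex} eliminates their common part and recurses on the four quadrants. The balance is the same as in Harvey's matching algorithm~\cite{Ha}: four subproblems of half the size.

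\begin{algorithm}[h]
\caption{\label{alg:lex}NormalForms$(\mat M,A,Q)$, for a square $Q=(r,r+s]\times(c,c+s]$}
\begin{algorithmic}[1]
\If{no label of $A$ has its position in $Q$} \Return the empty matrix \EndIf
\State $B\gets\{k\in A: r_k\le r,\ c_k\le c\}$
\State $A'\gets\{k\in A\setminus B: r_k\le r+s,\ c_k\le c+s\}$
\State $J\gets\piv\spn\mat M[\cdot,B]$;\quad $\mat\Theta\gets\mat M[J,B]^{-1}\mat M[J,A']$
\State $\mat M'\gets\mat M[\cdot,A']-\mat M[\cdot,B]\,\mat\Theta$
\State Delete the rows of $\mat M'$ outside $\piv\spn\mat M'$\label{line:delete}
\If{$s=1$} $\mat\Lambda'\gets[1]$
\Else{} $\mat\Lambda'\gets$ the columns returned by NormalForms$(\mat M',A',Q')$ for the four quadrants $Q'$
\EndIf
\State \Return $\mat\Lambda$ with $\mat\Lambda[A',\cdot]=\mat\Lambda'$, $\mat\Lambda[B,\cdot]=-\mat\Theta\mat\Lambda'$, and zeros elsewhere
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rec}
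Let $\mat M$ have independent columns indexed by $A$, and let $s$ be a power of two. For every $l\in A$ with position in $Q$, the vector $\mat M\cdot\mat\Lambda[\cdot,l]$ is the normal form of $\mat M[\cdot,l]$ modulo the columns $k\in A$ with $k\prec l$.
\end{lemma}
\begin{proof}
The columns of $\mat M'$ are the normal forms of the columns $A'$ modulo the columns $B$, and they are independent. The labels $k\prec l$ in $A$ are those of $B$ and those $k\prec l$ in $A'$. By Lemma~\ref{lem:nested}, it remains to reduce $\mat M'[\cdot,l]$ modulo the latter columns of $\mat M'$.

Line~\ref{line:delete} keeps the pivot of every non-zero vector in the span of $\mat M'$. Hence it preserves independence, and it does not affect the coefficients of this reduction. If $s=1$, then $A'=\{l\}$ and nothing remains to be done. Otherwise the recursive calls find the coefficients $\mat\Lambda'$ by induction. The last line expresses the result in the columns of $\mat M$.
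\end{proof}

\paragraph{Running Time Analysis.}
Compute any decomposition in $O(n^\omega)$ time~\cite{MS}, and let $\mat X$ be its stacked matrix. Call the algorithm on $\mat X$ and a square of side $O(n)$ that contains all positions. The answer is $\mat X\mat\Lambda$.

Every label of $A'$ has its row in $(r,r+s]$ or its column in $(c,c+s]$, so $|A'|\le2s$. Thus a call on a square of side $s$ receives a matrix with $O(s)$ rows and columns. Its own work consists of two exhaustive reductions to find pivots, one inversion and three products. The recurrence $T(s)=4T(s/2)+O(s^\omega)$ gives the following.

\begin{theorem}\label{thm:lex}
For any reference order, the lexicographic decomposition can be computed deterministically in $O(n^\omega)$ time.
\end{theorem}

If the simplices are ordered by the distance of their farthest vertex from a chosen center, each resulting cycle lies in the smallest possible ball around that center. This is the problem of~\cite{DNR} mentioned in the introduction.

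\subsection{Lexicographic Updates}

By Lemma~\ref{lem:four}, applied to the reverse transposition, an update only needs the normal forms at four positions of the new basis. We store enough lists to find any one of them inside a small square.

\begin{theorem}\label{thm:lexupdate}
After $O(n^{\omega+1/2})$ preprocessing time, the lexicographic decomposition can be maintained in $O(n^{5/2})$ space and $O(n^{3/2})$ expected time per transposition. The transpositions may depend on the earlier outputs.
\end{theorem}
\begin{proof}
Let $g=\lceil\sqrt n\rceil$. Shift the indices of both flags, and hence all positions, by a uniformly random $\theta\in\{0,\dots,g-1\}$. The outputs do not depend on $\theta$. Maintain an adapted basis by Lemma~\ref{lem:moves}.

For each of the $O(g)$ multiples $\rho$ of $g$ needed to enclose the positions, keep two lists. \emph{Row list $\rho$} has the labels with $r_k\le\rho$ sorted by column, followed by the others sorted by column. \emph{Column list $\rho$} is defined symmetrically. Ties are broken by label. This gives the preprocessing and space bounds.

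All these orders extend $\prec$, so an addition costs $O(n)$ per list. A step at $t$ causes at most one exchange per list, unless $g$ divides $t$. In that case, which has probability $1/g$, it also causes up to $n$ exchanges in one list. The expected cost of a move is $O(gn+n^2/g)$.

It remains to find the normal form for a label $l$ in a grid cell $(\rho,\rho+g]\times(\kappa,\kappa+g]$. Let
\[
S_0=W(\rho,\kappa),\qquad S_1=W(\rho+g,\kappa),\qquad S_2=W(\rho+g,\kappa+g).
\]
Let $A$ be the set of at most $2g$ labels with $x_j\in S_2\setminus S_0$. Initial segments of column list $\kappa$ span $S_0$ and $S_1$. Initial segments of row list $\rho+g$ span $S_1$ and $S_2$. For $j\in A$, take column $y_j$ of $\mat Y$ and row $u_j$ of $\mat U$ from the first list if $x_j\in S_1$, and from the second otherwise. By Lemma~\ref{lem:list}(a),
\[
\nf_{S_0}(x_k)=(\Pi_{S_2}-\Pi_{S_0})\,x_k=\sum_{j\in A}y_j\,u_j[k]\qquad(k\in A).
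\]
The $y_j$ have distinct pivots and span the same space as these normal forms. Evaluate the normal forms in those $|A|$ pivot rows only. As in Lemma~\ref{lem:rec}, this determines the coefficients that reduce $\nf_{S_0}(x_l)$ modulo the $\nf_{S_0}(x_k)$ with $k\in A$ and $k\prec l$. Gaussian elimination finds them in $O(g^3)$ time. Expanding the answer in the $y_j$ and normalizing it takes $O(gn)$ time.
\end{proof}

\section{Dyadic Algorithm}

When two births are exchanged, one representative must be corrected by a multiple of another. To keep the result canonical, the second must first be reduced as far as the death of the first, and there are too many possible deaths to prepare for. We therefore change the rule. We reduce modulo $W(r,c)$ one dyadic rectangle at a time, as in a two-dimensional Fenwick tree~\cite{Fe}. Each label then needs only $O(\log^2n)$ stored corrections. A random shift, as in Arora's dissection~\cite{Ar}, makes it unlikely that a transposition touches the boundary of a large rectangle.

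\paragraph{Setup.}
Let $N$ be the least power of two with $N\ge4n$. Shift the indices of both flags by an integer $\theta\in\{0,\dots,N/2-1\}$, so that all positions lie in $(0,N)^2$. Normalization still refers to the simplex that a column stood for before the shift.

For $0<t<N$, let $\nu(t)$ be the largest power of two that divides $t$, and put $t^\pm=t\pm\nu(t)$. The \emph{prefixes} of $t$ are the positive terms of $t,t^-,(t^-)^-,\dots$. The number $0$ has none.

A \emph{node} is a pair $q=(r,c)$ with $0<r,c<N$. It has \emph{level} $(\nu(r),\nu(c))$, \emph{box} $(r^-,r^+]\times(c^-,c^+]$ and \emph{corner} $(r^-,r]\times(c^-,c]$. We write $p\sqsubseteq q$ if each coordinate of $p$ is a prefix of the same coordinate of $q$, and $p\sqsubset q$ if also $p\ne q$. The following facts can be checked one coordinate at a time.
\begin{enumerate}
\item[(D1)] There are $\log^2N$ levels, and the boxes of each level partition $(0,N]^2$.
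\item[(D2)] The corners of the at most $\log^2N$ nodes $p\sqsubseteq(r,c)$ partition $(0,r]\times(0,c]$.
\item[(D3)] If $p\sqsubseteq q$, then the box of $p$ contains the box of $q$.
\item[(D4)] If $p,p'\sqsubseteq q$ and the box of $p$ meets the corner of $p'$, then $p\sqsubseteq p'$.
\end{enumerate}

\subsection{The Dyadic Decomposition}

Take an adapted basis and a node $q=(r,c)$. Let $A_q$ be the labels in its box and $B_q$ the labels in its corner. Put
\[
T_q=\{k:r_k\le r^-\}\ \cup\ \{k:r_k\le r^+,\ c_k\le c^-\}\ \cup\ B_q.
\]
Let $\mat P_q$ be the $n\times n$ matrix that agrees with $\mat\Pi_{T_q}$ on rows $B_q$ and columns $A_q$, and is zero elsewhere. Define $2n\times n$ matrices recursively by
\begin{equation}\label{eq:E}
\mat E_q=\Bigl(\mat X-\sum_{p\sqsubset q}\mat E_p\Bigr)\,\mat P_q .
\end{equation}
The columns of $\mat E_q$ outside $A_q$ are zero. Finally, let
\begin{equation}\label{eq:z}
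z_l=x_l-\sum_{p\sqsubseteq(r_l-1,\,c_l-1)}\mat E_p[\cdot,l].
\end{equation}
The \emph{dyadic decomposition} consists of the vectors $z_l$, normalized.

These formulas refer to a basis, which during updates will depend on the history. The next lemma shows that the result does not. It holds for any two flags in $\cX$ with an adapted basis, so it also applies to the intermediate flags in Lemma~\ref{lem:moves}.

\begin{lemma}\label{lem:canon}
For $q=(r,c)$, let $\varepsilon_q\colon W(r^+,c^+)\to\cX$ be the linear map that sends each basis vector $x_k$ in its domain to $\mat E_q[\cdot,k]$. Then:
\begin{enumerate}
\item the image of $\varepsilon_q$ lies in $W(r,c)$;
\item $\sum_{p\sqsubseteq q}\varepsilon_p$ is the identity on $W(r,c)$;
\item $\varepsilon_q$ does not depend on the adapted basis. It is determined by the subspaces $F_{s^-},F_s,F_{s^+}$ for the prefixes $s$ of $r$, and $G_{s^-},G_s,G_{s^+}$ for the prefixes $s$ of $c$.
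\end{enumerate}
\end{lemma}
\begin{proof}
(1) By~\eqref{eq:E}, each column of $\mat E_q$ is a combination of vectors $x_k$ with $k\in B_q$ and of columns of matrices $\mat E_p$ with $p\sqsubset q$. The claim follows by induction.

(2) Let $x_k\in W(r,c)$. By (D2), $k\in B_{p'}$ for exactly one $p'\sqsubseteq q$. Since $k\in T_{p'}$, the projection fixes $x_k$, so $\mat P_{p'}[\cdot,k]$ is the $k$-th unit vector. Then~\eqref{eq:E} reads $\sum_{p\sqsubseteq p'}\mat E_p[\cdot,k]=x_k$. For the remaining $p\sqsubseteq q$, fact (D4) gives $k\notin A_p$, so $\mat E_p[\cdot,k]=0$.

(3) We induct along $\sqsubset$. The vectors with labels in $T_q\setminus B_q$ and in $T_q$ span, respectively,
\[
O=F_{r^-}+W(r^+,c^-)\qquad\text{and}\qquad S=O+W(r,c).
\]
Consider the map $\mu=\mathrm{id}-\sum_{p\sqsubset q}\varepsilon_p$ on $W(r,c)$. By induction, it is determined by the stated subspaces. By (2), it equals $\varepsilon_q$ on $W(r,c)$.

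The intersection $O\cap W(r,c)$ is spanned by basis vectors whose labels lie outside $A_q$, so $\mu$ vanishes on it. Hence $\mu$ has a unique linear extension $\bar\mu$ to $S$ that vanishes on $O$. We claim that
\[
\varepsilon_q=\bar\mu\circ\Pi_S\qquad\text{on }W(r^+,c^+).
\]
If $k\in A_q$, then $\Pi_Sx_k\in\sum_{j\in B_q}\mat P_q[j,k]\,x_j+O$, and applying $\bar\mu$ gives column $k$ of~\eqref{eq:E}. Every other basis vector in $W(r^+,c^+)$ lies in $O$, where both sides vanish. This proves the claim, and its right-hand side involves only the stated subspaces and the reference order.
\end{proof}

\begin{lemma}\label{lem:local}
The dyadic decomposition is a decomposition, and it depends only on the filtration, the reference order and $\theta$. A change of $F_t$ affects only the positions $(r,c)$ with $|r-t|\le2\nu(t)$ and the vectors at those positions. The same holds for $G_t$, with $|c-t|\le2\nu(t)$.
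\end{lemma}
\begin{proof}
Let $l$ have position $(r,c)$. By Lemma~\ref{lem:canon}(1), $z_l\in x_l+W(r-1,c-1)$. So Lemma~\ref{lem:basis} gives a decomposition.

Each $\varepsilon_p$ with $p\sqsubseteq(r-1,c-1)$ is defined on $W(r,c)$. By Lemma~\ref{lem:canon}(2), the map $\mathrm{id}-\sum_p\varepsilon_p$ vanishes on $W(r-1,c-1)$, which has codimension one in $W(r,c)$. The image of $W(r,c)$ is therefore the line spanned by $z_l$. By Lemma~\ref{lem:canon}(3), this line does not depend on the basis.

The line, and the fact that $(r,c)$ is a position, depend on $F_t$ only if $t\in\{r-1,r\}$ or $t\in\{s^-,s,s^+\}$ for a prefix $s$ of $r-1$. In the second case $\nu(s)$ divides $t$ and $r\in(s,s^+]$. Hence $|r-t|\le2\nu(s)\le2\nu(t)$. The argument for $G_t$ is the same.
\end{proof}

\subsection{Fast Dyadic Updates}

We store an adapted basis, the blocks $\mat P_q[B_q,A_q]$ and $\mat E_q[\cdot,A_q]$, and one list for each level. Call the boxes of a level that share their rows a \emph{strip}. The list sorts the labels by strip, and within a strip by the columns of their boxes. Within a box, it puts the corner before the rest and sorts each part by row. Ties are broken by label.

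This order extends $\prec$. For a node $q$ of that level, $T_q$ is an initial segment that ends with $B_q$, and $A_q$ is a contiguous block that begins with $B_q$. Since $\mat H$ is triangular, Lemma~\ref{lem:list}(a) gives
\begin{equation}\label{eq:P}
\mat P_q[B_q,A_q]=\mat H[B_q,B_q]\,\mat U[B_q,A_q].
\end{equation}
All of these objects are defined by a basis and its positions, even between two steps. It suffices to maintain them under the two moves.

\begin{lemma}\label{lem:add}
An addition takes $O(n\log^2n)$ time.
\end{lemma}
\begin{proof}
Let $x_l\gets x_l+ax_k$, with matrix $\mat\Omega$. By (D1), it is enough to spend $O(n)$ time per level. The list is updated by Lemma~\ref{lem:list}(c). The sets $A_q$ and $B_q$ are contiguous and begin together, so the block~\eqref{eq:P} becomes
\[
\mat\Omega^{-1}[B_q,B_q]\cdot\mat P_q[B_q,A_q]\cdot\mat\Omega[A_q,A_q].
\]
This is at most one row operation and one column operation, in the box that contains $l$.

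The flags are unchanged, so by Lemma~\ref{lem:canon}(3) the maps $\varepsilon_q$ are unchanged. Thus $\mat E_q$ changes only if $l\in A_q$, and then only by $\mat E_q[\cdot,l]\gets\mat E_q[\cdot,l]+a\,\mat E_q[\cdot,k]$.
\end{proof}

Now consider a step at $t$ that moves the label $k$. Let $\hat A_q$ be the union of the old and the new $A_q$, and let $m_q=|\hat A_q|$. Call $q$ \emph{changed} if $m_q>0$ and one of $A_q,B_q,T_q$ changes. Since $\mat X$ stays the same, $\mat P_q$ can change only at such nodes.

\begin{lemma}\label{lem:stepP}
The changed nodes satisfy $\sum m_q=O(\nu(t)\log n)$. In $O(\nu(t)\,n\log^2n)$ time, we can update the lists and write the change of each $\mat P_q$ as a sum of at most three matrices $uw^T$, with $u$ and $w$ supported on $\hat A_q$.
\end{lemma}
\begin{proof}
Fix a level $(\alpha,\beta)$, and slide $k$ to its new place in the list by consecutive exchanges.

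Suppose that the row of $k$ moves. If $\alpha>\nu(t)$, then $\alpha$ does not divide $t$. So $k$ crosses no boundary of a box or a corner, no node changes, and $k$ passes at most one label. If $\alpha\le\nu(t)$, then the labels passed and the changed nodes lie in the at most two strips that contain rows $t$ and $t+1$. These strips hold $O(\alpha)$ labels.

Suppose that the column of $k$ moves. If $\beta>\nu(t)$, nothing changes. If $\beta\le\nu(t)$, then the labels passed and the changed nodes lie in the old and the new box of $k$. These boxes are equal or adjacent, and they hold $O(\beta)$ labels.

Summing over the levels gives the bound on $\sum m_q$, and $O(\nu(t)\log n+\log^2n)$ exchanges. Each costs $O(n)$ by Lemma~\ref{lem:list}(b).

Let $q$ be changed. Its three sets change only in the element $k$. Outside row $k$ and column $k$, the old and the new $\mat P_q$ are therefore restrictions of the old and the new $\mat\Pi_{T_q}$ to the same block. If $T_q$ does not change, they agree there. Otherwise, at some moment of the slide the labels before $k$ are exactly $T=T_q\setminus\{k\}$. At that moment Lemma~\ref{lem:list}(a) gives
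\[
\mat\Pi_{T\cup\{k\}}-\mat\Pi_T=\mat H[\cdot,k]\,\mat U[k,\cdot],
\]
and we record the two factors, restricted to the block. Up to sign, this is the first term.

After the slide, we compute row $k$ and column $k$ of the new $\mat P_q$ from~\eqref{eq:P}, in $O(m_q^2)=O(nm_q)$ time. Their differences from the old row and column give the other two terms.
\end{proof}

It remains to pass these changes through~\eqref{eq:E}. The point of the next lemma is that a change of rank one stays of rank one at every node below it.

\begin{lemma}\label{lem:stepE}
Suppose that~\eqref{eq:E} holds for arbitrary matrices $\mat P_q$ supported on $\hat A_q\times\hat A_q$. After adding $uw^T$ to one matrix $\mat P_p$, with $u$ and $w$ supported on $\hat A_p$, we can restore~\eqref{eq:E} in $O(m_p\,n\log^2n)$ time.
\end{lemma}
\begin{proof}
Define
\[
y=\Bigl(\mat X-\sum_{o\sqsubset p}\mat E_o\Bigr)u,\qquad w_p=w,\qquad
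w_q^T=-\Bigl(\sum_{p\sqsubseteq o\sqsubset q}w_o^T\Bigr)\mat P_q\quad\text{for }p\sqsubset q.
\]
By induction along $\sqsubset$ in~\eqref{eq:E}, the matrix $\mat E_q$ changes by $y\,w_q^T$ if $p\sqsubseteq q$, and does not change otherwise.

Computing $y$ takes $O(m_p\,n\log^2n)$ time. The vector $w_q$ is supported on $\hat A_q$. Computing it and updating $\mat E_q$ takes $O(m_q\log^2n+m_q^2+nm_q)=O(nm_q)$ time. By (D3), $\hat A_q\subseteq\hat A_p$. By (D1), each label belongs to $O(\log^2n)$ of the sets $\hat A_q$. So the nodes $q$ with $m_q>0$ can be enumerated from the labels in $\hat A_p$, coarser levels first, and their sizes sum to $O(m_p\log^2n)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\theta$, the dyadic decomposition depends only on the current filtration and the reference order. It can be computed, along with a data structure of size $O(n^2\log^2n)$, in $O(n^\omega\log^2n)$ time. Let $\theta$ be uniformly random, and let the sequence of transpositions be independent of $\theta$. Then each transposition changes $O(\log n)$ columns of $\mat R$ and $\mat V$ in expectation, and both matrices are updated explicitly in $O(n\log^4n)$ expected time.
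\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:local}. To transpose $\sigma_i$ and $\sigma_{i+1}$, perform the moves of Lemma~\ref{lem:moves}. Handle additions by Lemma~\ref{lem:add}. For a step, apply Lemma~\ref{lem:stepP}, and then Lemma~\ref{lem:stepE} to each term of rank one in turn. Afterwards the matrices $\mat P_q$ are correct and~\eqref{eq:E} holds, so the matrices $\mat E_q$ are correct. Finally, use~\eqref{eq:z} to recompute the columns that Lemma~\ref{lem:local} allows to change. The bounds are derived next.
\end{proof}

\paragraph{Running Time Analysis.}
We start from any decomposition and build $\log^2N$ lists, each in $O(n^\omega)$ time. At a node with $m$ labels, equation~\eqref{eq:P} takes $O(m^\omega)$ time and equation~\eqref{eq:E} takes $O(nm\log^2n+nm^{\omega-1})$ time. The values of $m$ sum to $n$ on each level. So each level takes $O(n^\omega)$ time and $O(n^2)$ space.

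By Lemmas~\ref{lem:stepP} and~\ref{lem:stepE}, a step at $t$ costs $O(\nu(t)\,n\log^3n)$. The change of $F_t$ or $G_t$ affects $O(\nu(t))$ output columns, and each is recomputed in $O(n\log^2n)$ time. Here $t$ is $\theta+i$ or $\theta+n+i$, which is uniformly distributed modulo $N/2$. Since $\nu(t)\le N/2$,
\[
\mathbb E\,\nu(t)\ \le\ \sum_{h=0}^{\log N-1}2^h\,\Pr\bigl[2^h\text{ divides }t\bigr]\ =\ \log N .
\]
This gives $O(\log n)$ changed columns and $O(n\log^4n)$ time in expectation. The output is always correct; only these two bounds are probabilistic.

\section{Discussion}

We have shown that a vineyard can report canonical representatives at the cost of the usual update, up to logarithmic factors and in expectation. The decomposition that achieves this is neither lazy nor exhaustive, and by Theorem~\ref{thm:lower} it cannot be. Our claims of history independence concern the reported matrices $\mat R$ and $\mat V$. The auxiliary basis does depend on the past.

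The two constructions have different strengths. The lexicographic one has a geometric meaning and changes in at most four columns. The dyadic one is faster to update, but its cycles depend on $\theta$, and its bounds may fail if the transpositions are chosen by looking at those cycles. Transpositions chosen from the barcodes alone are safe, since the barcodes do not depend on $\theta$.

We leave two questions open. Is there a history-independent choice with near-linear update time in the worst case? And can $\mat V$ and $\mat V^{-1}$ be kept history independent together in near-linear time? The vineyard algorithm can maintain both matrices, whereas we do not maintain the inverse.

\end{document}
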